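# From Explanations Back to Decision Trees: The Price of a Domain Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N$ abductive explanations suffice to justify every prediction made by a classifier on feasible instances. How large can its smallest decision tree be? When the Boolean conditions are independent, a classical result gives a quasi-polynomial bound. We show that this bound fails under domain theories, even tractable ones. Horn theories can force $2^{\Omega(\sqrt N)}$ leaves. Our main result is that Krom theories lie strictly in between: the worst-case number of leaves is $2^{4^{\sqrt{\log_2 N}}}$, up to a polylogarithmic factor in the exponent. The upper bound is achieved by a greedy algorithm and does not depend on the number of conditions. The lower bound holds even if the theory only states that some pairs of conditions are mutually exclusive.

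## 1 Introduction

**Motivations** The conditions tested by a decision tree $f$ are often logically related, and their relationships can be recorded in a *domain theory* $\Sigma$. Audemard *et al.* [2023] determined how $\Sigma$ affects the derivation of explanations from $f$. *Krom* theories (conjunctions of binary clauses) stand out in their classification. For each of their eight problems, a Krom theory leads to the same verdict as no theory at all, whereas a Horn theory makes three problems harder.

This paper goes in the opposite direction, from explanations to trees. Every feasible path of a tree is an abductive explanation, so a small tree gives a short list of explanations that accounts for all feasible instances. Without a theory, the converse nearly holds: a short list can be turned into a tree of quasi-polynomial size [Ehrenfeucht and Haussler, 1989]. In this sense, decision trees can represent every classifier that is easy to explain globally. We ask *what remains of this guarantee under a domain theory*, and in particular whether Krom theories are again harmless.

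A small scenario shows what can go wrong. A committee compares $m$ applications for a grant. The conditions are of the form "$i$ is better than $j$", and $\Sigma$ says that "better than" is a strict partial order. The grant is awarded when one application is better than all the others. Each award has an explanation such as "Carol is better than everyone else". Since a finite order has a maximal element, each refusal has an explanation such as "nobody is better than Carol, yet she is not better than Dan". Thus $m^2$ explanations are enough. However, every decision tree for this task has at least $2^{m-1}$ leaves.

This example uses transitivity, which cannot be expressed with binary clauses. Dropping it leaves us with tournaments, where maximal elements give way to dominating sets of logarithmic size. We will see that this weaker phenomenon governs the worst case over *all* Krom theories.

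**Contributions** Let $S(N)$ be the largest number of leaves needed by a classifier whose feasible instances are covered by $N$ abductive explanations under a Krom theory. With logarithms in base 2, we prove that
$$\log\log S(N)=2\sqrt{\log N}\pm O(\log\log N).$$
So $S(N)$ exceeds every quasi-polynomial, but is eventually smaller than $2^{N^{\delta}}$ for every $\delta>0$. To the best of our knowledge, neither fact was known.

Table 1 compares the families of theories considered in [Audemard *et al.*, 2023]. The first column is classical, and the entries $N$ are trivial.

| | $\Sigma$ valid | any $\Sigma$, $\Sigma$ tractable, $\Sigma$ Horn | $\Sigma$ Krom |
|---|---|---|---|
| Lower bound | $\Omega(\log^2N)$ | $\lfloor\sqrt N\rfloor-1$ | $4^{\sqrt{\log N}}/(\log N)^{O(1)}$ |
| Upper bound | $O(\log^3N)$ | $N$ | $O\big(4^{\sqrt{\log N}}(\log N)^{7/2}\big)$ |

Table 1: Worst-case *logarithm* of the number of leaves of a smallest decision tree, given at most $N$ conditions and $N$ explanations covering the feasible instances. The Krom upper bound holds for any number of conditions.

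## 2 Preliminaries

**Boolean functions** We write $[m]=\{1,\dots,m\}$. The complement of a literal $h$ is ${\sim}h$. Terms are identified with sets of literals, and a term *covers* the instances that satisfy it. A *constrained decision-function* [Gorji and Rubin, 2022] is a pair $(f,\Sigma)$, where $f:\{0,1\}^n\to\{0,1\}$ and $\Sigma$ is a formula over the same variables, assumed satisfiable. The models of $\Sigma$ are the *feasible* instances.

A CNF formula is *Horn* if its clauses have at most one positive literal, and *Krom* if they have at most two literals. Both families are *tractable*, meaning that clausal entailment is decidable in polynomial time. Resolution preserves the Krom property, so the prime implicates of a Krom formula have at most two literals. This gives a standard fact:

(K) *If a set of literals is inconsistent with a Krom formula, then so is one of its subsets of size at most two.*

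**Decision trees** Internal nodes test single variables, and without loss of generality no variable is tested twice on a path. We denote by $\mathrm{dt}(f,\Sigma)$ the least number of leaves of a tree that agrees with $f$ on all feasible instances.

Our lower bounds use the counting argument of Pudlák and Impagliazzo [2000]. Consider a deterministic walk from the root that, at each node, either picks a child by itself or lets the next bit of an input sequence decide. If the walk always reads at least $k$ bits before reaching a leaf, then the tree has at least $2^k$ leaves, because sequences that differ in their first $k$ bits lead to different leaves.

**Tournaments** In a *tournament*, exactly one of any two distinct vertices *beats* the other. A set $Q$ *dominates* a vertex $v$ if $v\in Q$ or some element of $Q$ beats $v$. It is *dominating* if it dominates every vertex. A tournament on $k\ge1$ vertices has a dominating set of size at most $\log k+1$: pick a vertex that beats at least half of the others, and recurse on those that beat it.

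## 3 Explanation Covers

**Definition 1.** *Let $(f,\Sigma)$ be a constrained decision-function.*

- *A term $t$ consistent with $\Sigma$ is a* positive *(resp.* negative*)* abductive explanation *if $t\wedge\Sigma\models f$ (resp. $t\wedge\Sigma\models\overline f$).*
- *An* explanation cover *is a set of abductive explanations such that every feasible instance is covered by at least one of them.*
- *$\mathrm{ec}(f,\Sigma)$ is the least cardinality of an explanation cover.*

Requiring subset-minimal explanations would not change $\mathrm{ec}$, since shortening a term only makes it cover more instances. Clearly $\mathrm{ec}(f,\Sigma)\le\mathrm{dt}(f,\Sigma)$. The quantity of interest is
$$S(N)=\sup\{\mathrm{dt}(f,\Sigma):\Sigma\text{ is Krom and }\mathrm{ec}(f,\Sigma)\le N\}.$$

The closest earlier results are the following.

- When $\Sigma$ is valid, $\mathrm{ec}(f,\Sigma)$ is the sum of the DNF size and the CNF size of $f$.
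  - A cover of size $N$ yields a tree with $n^{O(\log^2N)}$ leaves [Ehrenfeucht and Haussler, 1989]. The tree branches on a literal that occurs in many terms, as in the first dualization algorithm of Fredman and Khachiyan [1996].
  - $2^{\Omega(\log^2N)}$ leaves may be necessary [Jukna *et al.*, 1999].
- When the conditions are dependent:
  - The *depth* of trees has been compared with the *length* of rules or certificates, for general attribute systems [Moshkov, 1996] and for domains such as the symmetric group [Dafni *et al.*, 2021].
  - For monotone functions under theories made of implications between variables, Babin and Kuznetsov [2017] proved a frequency bound that depends on the theory. It gives a dualization algorithm running in time $2^{O(n^{0.67}\log^3N)}$. Elbassioni [2020] reached quasi-polynomial time, using decompositions that are not tests on single variables.

Without a theory, frequent literals exist because some term of a cover must have at most $\log N$ literals. This counting argument is not available when most assignments are infeasible.

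## 4 The Impact of Domain Theories on Tree Size

**$\Sigma$ is a Horn theory** We start with the grant scenario, which also supplies the lower bound for tractable and arbitrary theories. The argument adapts the classical leaf count for finding a maximum [Fussenegger and Gabow, 1979].

**Proposition 1.** *For every $m\ge2$, there is a pair $(f,\Sigma)$ over $m(m-1)$ variables such that $\Sigma$ is a Horn formula with clauses of size at most 3, $\mathrm{ec}(f,\Sigma)\le m^2$, and $\mathrm{dt}(f,\Sigma)\ge2^{m-1}$.*

*Proof.* For distinct $i,j\in[m]$, the variable $y_{ij}$ means that $i$ is above $j$. Let $\Sigma$ consist of the clauses $\overline{y_{ij}}\vee\overline{y_{ji}}$ and $\overline{y_{ij}}\vee\overline{y_{jk}}\vee y_{ik}$, with distinct indices. Its models are the strict partial orders. Let $f=\bigvee_i\bigwedge_{j\ne i}y_{ij}$. The $m$ terms of $f$ cover the positive instances. A negative feasible instance has a maximal element $j$, which is not above some $k\neq j$. It is therefore covered by one of the $m(m-1)$ negative explanations $\overline{y_{jk}}\wedge\bigwedge_{i\ne j}\overline{y_{ij}}$.

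Now walk down a correct tree, maintaining a list $e_1,\dots,e_r$ of eliminated elements, initially empty, and the set $W$ of the other elements. An order *fits* if $e_1<\dots<e_r<w$ for all $w\in W$. At a node testing $y_{ij}$ with $i,j\in W$, read the value of $y_{ij}$ from the input. Append $j$ to the list if it is 1, and append $i$ otherwise. At any other node, all fitting orders agree on the tested variable, and we follow that value.

By induction, every fitting order reaches the current node. As long as $|W|\ge2$, some fitting order is positive (make $W$ a chain) and some is negative (make $W$ an antichain), so the node is not a leaf. Hence the walk reads $m-1$ bits. □

**$\Sigma$ is a Krom theory: upper bound** For $N\ge3$, put
$$d=\big\lceil\sqrt{\log N}\,\big\rceil\ge2,\qquad \varepsilon=\frac1{512\,d^3\,4^d}.$$
The key step is to find a literal that is entailed by many explanations, although the theory alone does not entail it.

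**Proposition 2.** *Let $\Gamma$ be a Krom formula. Let $A,B$ be nonempty sets of terms, each term being consistent with $\Gamma$, such that $|A|+|B|\le N$ and every model of $\Gamma$ is covered by a term of $A\cup B$. Suppose that for all $a\in A$ and $b\in B$ we are given complementary literals $h(a,b)$ and $h(b,a)$, called* separators*, with*
$$a\wedge\Gamma\models h(a,b)\qquad\text{and}\qquad b\wedge\Gamma\models h(b,a).$$
*For a literal $h$, let $\alpha(h)$ (resp. $\beta(h)$) be the fraction of the terms $t$ of $A$ (resp. $B$) such that $t\wedge\Gamma\models h$. Then some separator $h$ satisfies $\alpha(h)+\beta(h)\ge2\varepsilon$.*

*Proof.* In this proof, entailment is always modulo $\Gamma$. Let $\mu$ be the distribution that picks $A$ or $B$ with probability $1/2$, and then a uniform term in the chosen set. Suppose that the conclusion fails. Then each separator is entailed by a $\mu$-random term with probability less than $\varepsilon$. We construct a model of $\Gamma$ that no term covers.

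Let $s=d^32^{d+3}$. Draw $t_1,\dots,t_s$ independently from $\mu$ and, independently, a uniformly random tournament on $[s]$. A literal $h$ is *accepted* if there is an index $i$ such that $t_i$ entails $h$ and $i$ beats every $j$ for which $t_j$ entails ${\sim}h$.

*The set of accepted literals is always consistent with $\Gamma$.* Each accepted literal is consistent with $\Gamma$, because each $t_i$ is. Suppose that $h$ and $h'$ are accepted thanks to $i$ and $j$, and that $\Gamma\wedge h\wedge h'$ is unsatisfiable. Then $t_j$ entails ${\sim}h$ and $t_i$ entails ${\sim}h'$. So $i\ne j$, and each of $i,j$ beats the other, which is impossible. The claim follows from (K).

*With positive probability, each term of $A\cup B$ entails the complement of an accepted literal.* Fix $t\in A\cup B$. Let $I$ be the set of indices $i$ such that $t_i$ belongs to the one of $A,B$ that does not contain $t$. For $i\in I$, let
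$$O_i=\{j\in[s]: t_j\text{ entails }h(t,t_i)\}.$$
Note that $i\notin O_i$. If some $i\in I$ beats all of $O_i$, then $h(t_i,t)$ is accepted, and $t$ entails its complement. This can fail in three ways.

1. *$|I|<s/4$.* The size of $I$ is binomial with parameters $s$ and $1/2$. By Hoeffding's inequality, this case has probability at most $e^{-s/8}\le e^{-4d^2}$.

2. *$|O_i|\ge d$ for some $i\in I$.* Given $t_i$, the other indices fall in $O_i$ independently, each with probability less than $\varepsilon$. So this case has probability at most $s(s\varepsilon)^d$. Since $s\varepsilon=2^{-d-6}$ and $s\le2^{6d-3}$, this is at most $2^{-d^2-3}$.

3. *Neither of the above holds, but no $i\in I$ beats all of $O_i$.* Fix the sampled terms. Repeatedly select a remaining $i\in I$ and discard $\{i\}\cup O_i$. This selects at least $s/(4d)=d^22^{d+1}$ indices. For two selected indices, the later one is not in the set $O_i$ of the earlier one. Thus the sets of pairs $\{\{i,j\}:j\in O_i\}$ of the selected indices are disjoint. The corresponding events "$i$ beats all of $O_i$" are therefore independent, and each has probability at least $2^{1-d}$. They all fail with probability at most $e^{-4d^2}$.

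The failure probability for $t$ is at most $3\cdot2^{-d^2-3}<1/N$, and a union bound proves the second claim.

Take an outcome for which no term fails. By the first claim, some model of $\Gamma$ satisfies all accepted literals. This model is covered by no term of $A\cup B$, a contradiction. □

We can now follow the greedy scheme of Ehrenfeucht and Haussler. Randomness is needed only in the analysis above.

**Proposition 3.** *If $\Sigma$ is Krom and $\mathrm{ec}(f,\Sigma)\le N$ with $N\ge3$, then*
$$\log\mathrm{dt}(f,\Sigma)\le1024\,d^7\,4^d=O\big(4^{\sqrt{\log N}}(\log N)^{7/2}\big).$$
*Given $\Sigma$ and a cover of size at most $N$, a tree meeting this bound can be built deterministically in polynomial time per node.*

*Proof.* Let $A$ and $B$ be the sets of positive and negative explanations of the cover. For $a\in A$ and $b\in B$, the set $a\cup b$ is inconsistent with $\Sigma$, while $a$ and $b$ are each consistent with it. By (K), there is a literal $h(a,b)\in a$ such that $b\wedge\Sigma\models{\sim}h(a,b)$. Fix these literals once and for all, and put $h(b,a)={\sim}h(a,b)$. They involve at most $|A||B|\le N^2/4$ variables, and they remain separators when $\Sigma$ is strengthened. Run Algorithm 1 on the empty term.

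**Algorithm 1** Build($\pi$)

```
Γ ← Σ ∧ π
A_π, B_π ← the terms of A, resp. B, that are consistent with Γ
if A_π is empty then return a 0-leaf
if B_π is empty then return a 1-leaf
h ← a separator between A_π and B_π that maximizes α(h) + β(h),
    where α and β are computed for Γ, A_π and B_π
return a node testing h, with subtrees Build(π ∧ h) and Build(π ∧ ∼h)
```

Each node requires polynomially many 2-SAT tests. The tree is correct because $A_\pi\cup B_\pi$ covers the models of $\Gamma$. The chosen literal separates two terms consistent with $\Gamma$, so both $\Gamma\wedge h$ and $\Gamma\wedge{\sim}h$ are satisfiable. Hence no variable is repeated on a path, and the depth is at most $N^2/4$.

Mark the edge leading from $\pi$ to $\pi\wedge{\sim}h$. The product $|A_\pi||B_\pi|$ never increases along a path. By Proposition 2, a marked edge multiplies it by at most $(1-\alpha(h))(1-\beta(h))\le e^{-2\varepsilon}$. The product is at most $N^2/4$ at the root and at least 1 at internal nodes. So the number of marked edges on a path is at most
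$$1+\frac{\ln(N/2)}{\varepsilon}\le\frac{\ln N}{\varepsilon}\le\frac{d^2}{\varepsilon}.$$
A leaf is determined by the positions of the marked edges on its path. There are thus at most $(N^2/4+1)^{d^2/\varepsilon}\le2^{2d^4/\varepsilon}=2^{1024d^74^d}$ leaves. □

**$\Sigma$ is a Krom theory: lower bound** Tournaments also provide the hard instances. We need a small family of sets that contains a dominating set of *every* tournament on $2^L$ vertices. Taking all sets of size at most $L+1$ would give the right order of magnitude for $\log\log S(N)$, but the exact constant requires a smaller family.

Such a family exists because dominating sets are plentiful. Ben Daniel [2026, Appendix H.2] shows that every tournament has $2^{r^2-O(r)}$ dominating $r$-tuples for a suitable $r$. The next proposition rests on a variant of that count, for which we claim no novelty. We include a proof, based on a logit equilibrium in the sense of McKelvey and Palfrey [1995].

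**Proposition 4.** *Let $L\ge2$ be an integer and $m=2^L$. There is a family $\mathcal Q$ of at most $2^{L^2/4+O(L\log L)}$ nonempty subsets of $[m]$, each of size at most $2L$, that contains a dominating set of every tournament on $[m]$.*

*Proof.* Fix a tournament. Call a tuple of vertices *good* if its entries dominate all but at most $L$ vertices. We first show that a uniform $L$-tuple is good with probability at least $\rho=2^{-(L+2)^2/4-1}$.

For a distribution $p$ on $[m]$, let $H(p)$ be its entropy in bits, and put
$$b_p(v)=\Pr_{u\sim p}[v\text{ beats }u],\qquad g_p(v)=b_p(v)-\Pr_{u\sim p}[u\text{ beats }v].$$
By symmetry, $\sum_vp(v)g_p(v)=0$. Moreover $g_p(v)\ge2b_p(v)-1$, so $b_p(v)\le(1+g_p(v))/2\le e^{g_p(v)}/2$.

The map sending $p$ to the distribution proportional to $e^{H(p)g_p(v)}$ is continuous. By Brouwer's theorem it has a fixed point $p$. Write $\lambda=H(p)$ and $p(v)=e^{\lambda g_p(v)}/Z$. Since $p$ has full support, $0<\lambda\le L$. Averaging $-\log p(v)$ under $p$ gives $\lambda=\log Z$. For $r=\lceil\lambda\rceil\le L$, it follows that
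$$\sum_vb_p(v)^r\le\sum_vb_p(v)^\lambda\le2^{-\lambda}Z=1.$$

Let $U$ be a tuple of $r$ independent samples from $p$. A vertex is undominated exactly when it beats all entries of $U$, so the expected number of undominated vertices is at most 1. By Markov's inequality, $U$ lies outside the set $G$ of good $r$-tuples with probability at most $1/L$. Conditioning on whether $U\in G$, we obtain
$$r\lambda=H(U)\le1+\log|G|+\tfrac1L\cdot rL.$$
Therefore
$$\log\frac{|G|}{m^r}\ge-r(L+1-\lambda)-1\ge-(\lambda+1)(L+1-\lambda)-1\ge\log\rho.$$
Every extension of a good tuple is good, which proves the claim about $L$-tuples.

Now draw $\lceil m^2/\rho\rceil$ uniform $L$-tuples independently. A given tournament has no good tuple among them with probability at most $e^{-m^2}$, and there are fewer than $2^{m^2}$ tournaments. So some draw contains a good tuple for every tournament. The at most $L$ vertices missed by a good tuple can be dominated by at most $\log L+1$ further vertices. Let $\mathcal Q$ consist of all unions of the entries of a drawn tuple with a set of at most $\log L+1$ vertices. These sets have size at most $2L$, and $|\mathcal Q|\le\lceil m^2/\rho\rceil(m+1)^{\log L+1}$. □

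Our hard classifiers accept when one of $m$ candidates has all of its claims upheld. Two claims can conflict only if each is directed against the owner of the other.

**Definition 2.** *Let $m,k\ge2$. An $(m,k)$-*claim system *is a pair $(f,\Sigma)$ of the following form.*

- *For each variable, one of its two literals is called a* claim*. Each claim $c$ has an* owner *$o(c)\in[m]$ and a set $Q(c)\subseteq[m]\setminus\{o(c)\}$ of at most $k$* targets*.*
- *For each $v\in[m]$, the term $R_v$ made of the claims owned by $v$ has at least $m-1$ literals, and $f=\bigvee_vR_v$.*
- *Every clause of $\Sigma$ has the form ${\sim}c\vee{\sim}c'$, where $c,c'$ are claims with $o(c)\in Q(c')$ and $o(c')\in Q(c)$.*

**Proposition 5.** *Every $(m,k)$-claim system satisfies $\mathrm{dt}(f,\Sigma)\ge2^{m/k}$.*

*Proof.* Walk down a correct tree, with all elements of $[m]$ initially alive. Consider a node testing a claim $c$. If $o(c)$ is dead, declare $c$ false. Otherwise, read the truth value of $c$ from the input. If it is false, kill $o(c)$. If it is true, kill all elements of $Q(c)$. Each bit kills at most $k$ elements.

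Let $P$ be the set of claims declared true. No clause of $\Sigma$ involves two claims of $P$, because the earlier one would have killed the owner of the later one.

Suppose that a leaf is reached after fewer than $m/k$ bits. Then some $v$ is alive, and $|P|<m/2\le m-1$. The instance whose true claims are exactly those of $P$ is feasible and negative, and it reaches the leaf.

Consider next the instance whose true claims are exactly those of $P\cup R_v$. It is feasible, since $v$ is not a target of any claim in $P\cup R_v$. It is positive. It reaches the same leaf, since no claim of $v$ has been declared false. This contradicts the correctness of the tree. □

It remains to find a claim system with few explanations.

**Proposition 6.** *For all sufficiently large $N$, there is a pair $(f,\Sigma)$ over at most $N$ variables such that every clause of $\Sigma$ consists of two negative literals, $\mathrm{ec}(f,\Sigma)\le N$, and*
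$$\log\mathrm{dt}(f,\Sigma)\ge4^{\sqrt{\log N}}/(\log N)^{O(1)}.$$

*Proof.* Let $m=2^L$, and let $\mathcal Q$ be the family of Proposition 4 with all singletons added. For $Q\in\mathcal Q$ and $v\in[m]\setminus Q$, introduce a variable $x_{v,Q}$. Its positive literal is a claim with owner $v$ and target set $Q$. Put
$$\Sigma=\bigwedge_{v\in Q',\ v'\in Q}\big(\overline{x_{v,Q}}\vee\overline{x_{v',Q'}}\big),\qquad f=\bigvee_{v\in[m]}\ \bigwedge_{Q\in\mathcal Q,\ v\notin Q}x_{v,Q}.$$
This is an $(m,2L)$-claim system, so $\log\mathrm{dt}(f,\Sigma)\ge2^L/(2L)$.

The $m$ terms $R_v$ cover the positive instances. For the negative instances, we use two kinds of terms.

(i) For each variable $x_{v,Q}$ with $|Q|\ge2$, the term
$$\overline{x_{v,Q}}\wedge\bigwedge_{u\ne v}x_{v,\{u\}}.$$

(ii) For each $Q\in\mathcal Q$ and each map $\sigma:Q\to[m]$ that has no fixed point and sends at most one element outside $Q$, the term
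$$\bigwedge_{v\notin Q}\overline{x_{v,Q}}\wedge\bigwedge_{v\in Q}\overline{x_{v,\{\sigma(v)\}}}.$$

All these terms are consistent with $\Sigma$. A term of kind (i) contradicts $R_v$. Together with $\Sigma$, it also entails $\overline{x_{u,\{v\}}}$ for every $u\ne v$, so it contradicts $R_u$. A term of kind (ii) negates a claim of every owner. Hence both kinds are negative explanations.

Let $\boldsymbol x$ be a feasible negative instance. If some $v$ has all its claims $x_{v,\{u\}}$ true, then another claim of $v$ is false, and a term of kind (i) covers $\boldsymbol x$. So assume that every $v$ has a false claim $x_{v,\{u\}}$.

Declare that $v$ beats $u$ whenever $x_{v,Q}$ is true for some $Q\ni u$. Because $\boldsymbol x$ satisfies $\Sigma$, no two vertices beat each other. Extend this relation to a tournament, and take a dominating set $Q\in\mathcal Q$.

- If $v\notin Q$, then some $u\in Q$ beats $v$, so $x_{v,Q}$ is false.
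- If $v\in Q$ is beaten by some $u\in Q$, then $x_{v,\{u\}}$ is false, and we put $\sigma(v)=u$.
- At most one $v\in Q$ is beaten by no element of $Q$. For this $v$, our assumption provides $\sigma(v)\in[m]\setminus\{v\}$ such that $x_{v,\{\sigma(v)\}}$ is false.

Thus a term of kind (ii) covers $\boldsymbol x$.

There are at most $m|\mathcal Q|$ variables. For each $Q$, there are at most $m|Q|^{|Q|}\le m(2L)^{2L}$ maps $\sigma$. Hence the number of variables and the size of the cover are both at most
$$3m|\mathcal Q|(2L)^{2L}\le2^{L^2/4+CL\log L}\le2^{(L/2+C\log L)^2}$$
for an absolute constant $C$. This is at most $N$ for
$$L=\big\lfloor2\sqrt{\log N}-2C\log(2\sqrt{\log N})\big\rfloor,$$
and then $2^L/(2L)\ge4^{\sqrt{\log N}}/(\log N)^{O(1)}$. □

Propositions 3 and 6 together give the main result.

**Theorem 1.** *$\log\log S(N)=2\sqrt{\log N}\pm O(\log\log N)$. The same estimate holds if only theories that are both Krom and Horn are allowed.*

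Negating all variables transfers Proposition 6 to positive binary clauses. The remaining shape of binary clause is the implication $x\to z$, which is used in taxonomies. Implications alone also rule out quasi-polynomial trees, although we do not determine the constant in this case. The proof samples from an optimal strategy of a zero-sum game, as in [Lipton and Young, 1994].

**Proposition 7.** *For all sufficiently large $N$, there is a pair $(f,\Sigma)$ over at most $N$ variables such that $\Sigma$ consists of implications between variables, $\mathrm{ec}(f,\Sigma)\le N$, and $\log\log\mathrm{dt}(f,\Sigma)=\Omega(\sqrt{\log N})$.*

*Proof.* Let $m=2^L$, and let $\mathcal Q$ contain all nonempty subsets of $[m]$ of size at most $L+1$. For $Q\in\mathcal Q$ and $v\notin Q$, introduce two claims $x_{v,Q}$ and $\overline{z_{v,Q}}$, both with owner $v$ and target set $Q$. Let $\Sigma$ contain $x_{v,Q}\to z_{v',Q'}$ whenever $v\in Q'$ and $v'\in Q$, and let $f=\bigvee_vR_v$. There are $2^{O(L^2)}$ variables, and Proposition 5 gives $\log\mathrm{dt}(f,\Sigma)\ge2^L/(L+1)$. It suffices to cover the negative instances with $2^{O(L^2)}$ explanations.

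Fix a feasible negative instance. Suppose first that some $v$ has all its single-target claims true. These claims entail $z_{u,\{v\}}$ for every $u\ne v$. Together with the negation of a false claim of $v$, they form a negative explanation. There are at most $2m|\mathcal Q|$ such terms.

Otherwise, every $v$ has a false single-target claim. Put $M(v,u)=1$ if $x_{v,Q}$ is true for some $Q\ni u$, and $M(v,u)=0$ otherwise. By the minimax theorem, one of two cases holds.

- Some distribution on $u$ gives $\Pr[M(v,u)=0]\ge1/2$ for every $v$. Take $L+1$ independent samples. Since $m2^{-(L+1)}<1$, there is $Q\in\mathcal Q$ such that every $v$ has $M(v,u)=0$ for some $u\in Q$. All claims $x_{v,Q}$ with $v\notin Q$ are then false.
- Some distribution on $v$ gives $\Pr[M(v,u)=1]\ge1/2$ for every $u$. In the same way, there is $Q\in\mathcal Q$ such that every $u$ has $M(v,u)=1$ for some $v\in Q$. By $\Sigma$, all claims $\overline{z_{u,Q}}$ with $u\notin Q$ are then false.

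In either case, take the negations of these claims and of one false single-target claim for each element of $Q$. This is a negative explanation covering the instance. There are at most $2|\mathcal Q|(2m)^{L+1}=2^{O(L^2)}$ such terms. □

## 5 Conclusion

The cost of turning $N$ abductive explanations over at most $N$ conditions into a decision tree depends sharply on the domain theory. In the worst case, the double logarithm of the tree size is $\Theta(\log\log N)$ without a theory, $(2+o(1))\sqrt{\log N}$ under a Krom theory, and $\Theta(\log N)$ under a Horn theory. Krom theories preserve the tractability results of [Audemard *et al.*, 2023] for deriving explanations from trees, but they do not preserve the quasi-polynomial bound in the opposite direction.

These results are asymptotic. Our hard Krom theories link conditions in a more intricate way than encodings of separate numerical or categorical attributes do, and the lower bounds say nothing about such encodings. We leave open the exact exponent for Horn theories and the exact constant for theories made of implications.
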